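\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{es}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\diag}{\mathrm{diag}}

\title{Global convergence and optimal accuracy of LS-EM for estimation from relative measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of values on the $N$ nodes of a graph from their differences along the edges, when the noise is a mixture of two Gaussians with unknown variances. The convergence theorem of Ravazzi, Chan and Frasca for their Least Squares Expectation-Maximization (LS-EM) algorithm gives neither a rate nor an estimation error. We obtain both, on every connected graph whose average degree exceeds a constant. From any ordered initial variances, LS-EM approaches the true parameters at a geometric rate that does not depend on the graph, until its squared error on the edges exceeds the Cram\'er--Rao bound by only $O(\sum_v 1/d_v)$, where $d_v$ are the degrees. We prove that no estimator has an excess of smaller order, on any graph, even if it knows the variances. Hence LS-EM is asymptotically efficient exactly when efficiency is possible, namely when the harmonic mean of the degrees diverges. Under the same condition, we also give an efficient distributed algorithm that does not need the variances.
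\end{abstract}

\section{Introduction}
Knowing that an estimation algorithm converges is of limited use until one knows that its limit is accurate. The distinction matters in estimation from relative measurements, where a vector indexed by the nodes of a graph is recovered from noisy differences between neighbors. When the quality of each measurement is known, weighted least squares applies, and its error is described by effective resistances~\cite{BH,RFF}. When the quality is unknown, the likelihood is not concave, and an iterative method may stop far from the truth.

Ravazzi, Chan and Frasca~\cite{RCF} modeled unknown quality by a Gaussian mixture and introduced LS-EM, which alternates between weighted least squares and an EM update of the two variances. Their main theorem~\cite[Thm.~5]{RCF} states that the iterates converge to a fixed point, described there as a local optimum. It does not say which fixed point is reached, how fast, or with what error. Global maximization would not answer these questions either, because the likelihood is unbounded: one can fit one measurement exactly and send one variance to zero. Among the open problems in~\cite{RCF} are the effect of the graph on performance and the design of a distributed algorithm for unknown variances.

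\subsubsection*{Our contribution}
Let $\I$ be the Fisher information of one measurement and $D=\sum_v1/d_v$. We prove that the mean squared error on the edges after $t$ iterations of the unmodified LS-EM algorithm lies between
\[
\frac{N-1}{\I}+cD\qquad\text{and}\qquad \frac{N-1}{\I}+C\big(D+N\lambda^t\big),
\]
where $c,C>0$ and $\lambda<1$ do not depend on the graph. The lower bound holds for the worst-case risk of every estimator, so LS-EM attains the optimal leading term and the optimal order of the second term. We only require the average degree to exceed a constant. No assumption is made on the spectral gap, the minimum degree or the largest resistance. With probability exponentially close to one, the variances are recovered and the whole sequence converges. We also prove a global rate for the distributed algorithm of~\cite{RCF}, and we remove its need to know the variances.

\subsubsection*{Organization of the paper}
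Section~\ref{s:problem} contains the model, the lower bound and a discussion of earlier work. Sections~\ref{s:central} and~\ref{s:distr} treat the centralized and the distributed algorithms, and Section~\ref{s:end} concludes. All theorems are proved in the Appendix.

\subsubsection*{Notation}
The graph $(\V,\E)$ is simple and connected, with $N\ge2$ nodes, $m$ edges and degrees $d_v$. We put $n=N-1$. The edge incidence matrix is $A$, the Laplacian is $L=A^\top A$, and $\lambda_2$ is its smallest positive eigenvalue. The matrix $P=AL^\dag A^\top$ is the orthogonal projection onto the range $H$ of $A$. Its columns are $P_e$, and $R_e=P_{ee}$ is the effective resistance across $e$. We shall use
\begin{equation}\label{e:P}
\sum_iP_{ei}^2=R_e\le1,\qquad\sum_eR_e=n,\qquad|P_{ei}|\le R_e .
\end{equation}
The last inequality is the maximum principle for electrical potentials. Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the entrywise product $\odot$. Scalar functions act on vectors entrywise. The map $\mathcal P_s$ sets to zero the $s$ smallest entries of a vector, with a fixed rule for ties. Positive constants $c,C$ may change from line to line. They depend only on the noise parameters and on the initial variances of the algorithm.

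\section{Robust estimation from relative measurements}\label{s:problem}
We use the model of~\cite{RCF}. The unknown $\widetilde x\in\R^\V$ has zero sum, and the data are
\[
b=A\widetilde x+\eta .
\]
Let $g_a$ be the centered Gaussian density of variance $a$, and let $p\in(0,1/2)$ be known. For $\theta=(\theta_0,\theta_1)=(\alpha^2,\beta^2)$ define
\[
f_\theta=(1-p)g_{\theta_0}+pg_{\theta_1},\qquad
\nu_\theta=\frac{(1-p)g_{\theta_0}}{f_\theta},\qquad
w_\theta=\frac{\nu_\theta}{\theta_0}+\frac{1-\nu_\theta}{\theta_1},\qquad
\psi_\theta(r)=-\frac{f_\theta'(r)}{f_\theta(r)}=rw_\theta(r).
\]
Thus $\nu_\theta(r)$ is the posterior probability that a measurement with residual $r$ is reliable. The entries of $\eta$ are independent with density $f_{\tth}$, where $\tth=(\widetilde\alpha^2,\widetilde\beta^2)$ belongs to $\Theta=\{0<\theta_0<\theta_1\}$. We omit the subscript when $\theta=\tth$. We write $\eta_0$ for a scalar variable with density $f$, and
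\[
\sigma^2=\Ex\eta_0^2,\qquad \I=\Ex\psi(\eta_0)^2=\Ex\psi'(\eta_0).
\]

\subsection{The best attainable accuracy}
The risk of an estimator $\widehat x$ is $\Ex\|A(\widehat x-\widetilde x)\|^2$. Unweighted least squares has risk $n\sigma^2$. The Cram\'er--Rao bound is $n/\I$, which is strictly smaller because $f$ is not Gaussian. It is the risk of
\[
x^\circ=\widetilde x+\I^{-1}L^\dag A^\top\psi(\eta).
\]
This vector cannot be computed from the data, and it serves as our benchmark. How closely it can be approached is determined by either of the quantities
\[
S=\sum_{e\in\E}R_e^2,\qquad D=\sum_{v\in\V}\frac1{d_v}.
\]

\begin{proposition}[Resistances and degrees]\label{p:SD}
We have $D/4\le S\le4D$ and $1\le n^2/m\le S\le n$.
\end{proposition}

\begin{teo}[Lower bound]\label{t:lower}
There is $c=c(p,\widetilde\alpha,\widetilde\beta)>0$ such that, on every connected graph, every estimator $\widehat x$ satisfies
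\[
\sup_{\widetilde x}\Ex\|A(\widehat x-\widetilde x)\|^2\ge\frac n\I+cD .
\]
The estimator may depend on $p,\widetilde\alpha,\widetilde\beta$.
\end{teo}

\subsection{Relations with literature and an example}
Cram\'er--Rao bounds in terms of the Laplacian are known~\cite{HCMC,Rou}. For least squares on networks, Jochmans and Weidner~\cite{JW} bound the variance through harmonic means of degrees and the spectral gap. Recent guarantees for ranking on general graphs~\cite{YM} concern a concave log-likelihood and assume $\lambda_2\gtrsim\log N$. Classical theory for robust regression in growing dimension~\cite{Hub,Mam} restricts the largest leverage, which here is $\max_eR_e$. The analyses of nonconvex losses in~\cite{MBM,MS} concern random designs. None of these results covers LS-EM, and we know of no earlier bound on its estimation error.

Comparing EM with its population version is the approach of~\cite{BWY}. Global results for location mixtures include~\cite{XHM,WB,BB}. For scale mixtures, Chandak and Dullerud~\cite{CD} treat two exponential components with equal weights and a known ratio of scales. Here the weights are unequal, both scales are unknown, and $N-1$ further parameters are fitted from a number of measurements that may be linear in $N$.

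Several of our tools are borrowed. We count sign changes to study Lindsay's gradient function~\cite{Lin}, as Balanov and Bendory~\cite{BB} do for free weights. Gaussian smoothing combined with the variational formula for relative entropy comes from~\cite{AC}. The comparison of resistances with degrees through the identity $\sum_eR_e=n$ is used in~\cite{NP}. The lower bound combines Hunt--Stein averaging~\cite{Kie}, Chapman--Robbins likelihood ratios~\cite{CR}, and the idea that fluctuations of the observed information cause a second-order loss~\cite{Efr}.

\begin{es}
Join $N/k$ cliques of size $k$ in a chain by single edges. Then $\max_eR_e=1$, and $\lambda_2$ is small if the chain is long. Nevertheless $D\le N/(k-1)$, and the results below give efficiency whenever $k\to\infty$, however slowly. By contrast, attach one leaf to each node of a clique. The average degree is of order $N$, but $D\ge N/2$, so no estimator is efficient.
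\end{es}

\section{Centralized algorithm}\label{s:central}
Algorithm~\ref{a:1} is LS-EM, written in terms of variances and without a stopping rule. The update of $\epsilon$ in~\cite{RCF} has one more term, which vanishes on connected graphs because the weights are positive. That paper takes $\epsilon^{(0)}=1$ and $s\ge1$, with $s=N-1$ in the experiments. We also allow $\epsilon^{(0)}=0$ and $s=0$, which switch off regularization and projection. If $m>2n$, all steps are almost surely well defined, since no residual vector can then vanish on more than $n$ edges.

\begin{algorithm}[h]
\caption{LS-EM~\cite{RCF}}\label{a:1}
\begin{algorithmic}[1]
\REQUIRE Data $(b,A)$. Parameters $p$, $c_1>0$, $s\in\{0,\dots,n\}$, $0<\alpha_0<\beta_0$, $\epsilon^{(0)}\in[0,1]$.
\STATE $\theta^{(0)}\gets(\alpha_0^2,\beta_0^2)$, $\pi^{(0)}\gets0$
\FOR{$t=0,1,\dots$}
\STATE $W\gets\diag\big((1-\pi^{(t)})/\theta_0^{(t)}+\pi^{(t)}/\theta_1^{(t)}\big)$
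\STATE $x^{(t+1)}\gets(A^\top WA)^\dag A^\top Wb$, \quad $r\gets b-Ax^{(t+1)}$
\STATE $\pi^{(t+1)}\gets\mathcal P_s\big(1-\nu_{\theta^{(t)}}(r)\big)$
\STATE $\epsilon^{(t+1)}\gets\min\big\{\epsilon^{(t)},\,1/\log(t+1)+c_1\|x^{(t+1)}-x^{(t)}\|\big\}$, with $\epsilon^{(1)}=\epsilon^{(0)}$
\STATE $\displaystyle\theta_0^{(t+1)}\gets\frac{\epsilon^{(t)}+\sum_e(1-\pi_e^{(t+1)})r_e^2}{\sum_e(1-\pi_e^{(t+1)})}$, \quad $\displaystyle\theta_1^{(t+1)}\gets\frac{\epsilon^{(t)}+\sum_e\pi_e^{(t+1)}r_e^2}{\sum_e\pi_e^{(t+1)}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\widetilde x$ were known and the data unlimited, the variances would follow the map
\[
M(\theta)=\left(\frac{\Ex[\nu_\theta(\eta_0)\eta_0^2]}{\Ex[\nu_\theta(\eta_0)]},\ \frac{\Ex[(1-\nu_\theta(\eta_0))\eta_0^2]}{\Ex[1-\nu_\theta(\eta_0)]}\right).
\]

\begin{proposition}[Population dynamics]\label{p:pop}
The map $M$ sends $\Theta$ into itself, and $M^t(\theta)\to\tth$ for every $\theta\in\Theta$. In a suitable norm, $M$ is a contraction near $\tth$.
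\end{proposition}

We can now state the main result. We write $\theta^{(t)}=((\alpha^{(t)})^2,(\beta^{(t)})^2)$.

\begin{teo}[Global convergence and optimality of LS-EM]\label{t:main}
There are $d_0,c,C>0$ and $\lambda\in(0,1)$, depending only on $p,\widetilde\alpha,\widetilde\beta,\alpha_0,\beta_0$, with the following property. Run Algorithm~\ref{a:1} on any connected graph with $m\ge d_0n$, for any $\widetilde x$. Then there is an event $\Omega$ of probability at least $1-Ce^{-cN}$ such that:
\begin{enumerate}
\item On $\Omega$, $\epsilon^{(t)}\to0$ and the whole sequence $(x^{(t)},\alpha^{(t)},\beta^{(t)})$ converges. The limit satisfies $0<\alpha^\infty<\beta^\infty$. It is a fixed point of the algorithm with $\epsilon=0$, for some resolution of ties in $\mathcal P_s$.
\item There are random variables $Z,Z'\ge0$ with $\Ex Z\le CD$ and $\Ex Z'^2\le C(n/m)^2$ such that, simultaneously for all $t\ge1$,
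\begin{align}
\|A(x^{(t)}-x^\circ)\|^2&\le Z+Cn\lambda^t&&\text{almost surely},\label{e:main1}\\
|\alpha^{(t)}-\widetilde\alpha|+|\beta^{(t)}-\widetilde\beta|&\le Z'+C\lambda^t&&\text{on }\Omega.\label{e:main2}
\end{align}
\item For all $t\ge1$,
\begin{gather}
\frac n\I+cD\le\Ex\|A(x^{(t)}-\widetilde x)\|^2\le\frac n\I+C(D+n\lambda^t),\label{e:main3}\\
0\le\Ex\|x^{(t)}-\widetilde x\|^2-\frac{\mathrm{tr}\,L^\dag}{\I}\le\frac{C(D+n\lambda^t)}{\lambda_2}.\label{e:main4}
\end{gather}
\end{enumerate}
\end{teo}

The optimal order in~\eqref{e:main3} is reached after $O(1+\log(N/D))$ iterations. This number depends on the graph only through the harmonic mean degree $N/D$.

\begin{corollary}[Condition for efficiency]\label{c:eff}
On every connected graph, the minimax risk lies between $n/\I+cD$ and $n/\I+CD$. Along a sequence of graphs with $D/N\to0$, LS-EM has risk $(1+o(1))n/\I$ whenever $t\to\infty$. If $D/N\not\to0$, no sequence of estimators has this worst-case risk.
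\end{corollary}
\begin{IEEEproof}
We have $D\ge N^2/(2m)$ by Cauchy--Schwarz. Thus $D/N\to0$ implies $m/n\to\infty$, and if $m<d_0n$ then least squares has risk $n\sigma^2\le CD$. Now apply Theorems~\ref{t:lower} and~\ref{t:main}.
\end{IEEEproof}

\begin{remark}[Comparison with the original theorem]
The statement of~\cite[Thm.~5]{RCF} concerns every $b$, whereas ours concerns data from the model on graphs with $m\ge d_0n$. Some condition on $m$ is needed for~\eqref{e:main2}, since all residuals vanish on a tree. We do not use the earlier theorem. The last step of its proof infers convergence from boundedness and vanishing increments, which do not suffice in general, so we prove item~1 independently. We make no claim about local maximality of the limit.
\end{remark}

\section{Distributed algorithm}\label{s:distr}
The Distributed LS-EM algorithm of~\cite{RCF} uses the true variances. From its second step on, it reads
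\begin{equation}\label{e:dist}
x^{(t+1)}=x^{(t)}+\tau A^\top\psi(b-Ax^{(t)}).
\end{equation}
It approaches the benchmark from any starting point, without any condition on the degrees.

\begin{teo}[Distributed LS-EM]\label{t:dist}
On every connected graph there is $Z\ge0$ with $\Ex Z\le CD$ such that, for all $0<\tau\le\widetilde\alpha^2/\|A\|^2$, all $x^{(1)}$ and all $t\ge1$, iteration~\eqref{e:dist} satisfies
\[
\|A(x^{(t)}-x^\circ)\|^2\le Z+C(1-c\tau\lambda_2)^{t-1}\|A(x^{(1)}-x^\circ)\|^2 .
\]
\end{teo}

When the variances are unknown, the nodes can learn them while the state is being estimated. In Algorithm~\ref{a:2} they run an auxiliary least squares iteration $y^{(t)}$. They use dynamic average consensus~\cite{ZM} to track the average of the local statistics
\[
\phi_v(y)=\sum_{e\ni v}\big(1,\ |(b-Ay)_e|,\ (b-Ay)_e^2\big)\in\R^3,
\]
and then match two moments of the mixture. Each step involves only neighbors, and the step size does not depend on the variances.

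\begin{algorithm}[h]
\caption{Self-tuned Distributed LS-EM}\label{a:2}
\begin{algorithmic}[1]
\REQUIRE Data $(b,A)$. Parameters $p$, $0<\gamma\le1/\|A\|^2$.
\STATE $x^{(0)}\gets0$, $y^{(0)}\gets0$, $\mu^{(0)}\gets\phi(0)\in\R^{\V\times3}$
\FOR{$t=0,1,\dots$}
\STATE $y^{(t+1)}\gets y^{(t)}+\gamma A^\top(b-Ay^{(t)})$
\STATE $\mu^{(t+1)}\gets(I-\gamma L)\mu^{(t)}+\phi(y^{(t+1)})-\phi(y^{(t)})$
\STATE At each node $v$, with $(\mu_1,\mu_2,\mu_3)=\mu_v^{(t+1)}$, $a=\sqrt{\pi/2}\,\mu_2/\mu_1$ and $k=\mu_3/\mu_1-a^2$:
\[
\alpha_v\gets a-\sqrt{kp/(1-p)},\qquad\beta_v\gets a+\sqrt{k(1-p)/p}.
\]
If $k\le0$ or $\alpha_v\le0$, set instead $\alpha_v=\beta_v=1$.
\STATE For each edge $e$: $W_{ee}\gets\frac12\sum_{v\in e}\alpha_v^2\,w_{(\alpha_v^2,\beta_v^2)}\big((b-Ax^{(t)})_e\big)$, with $W$ diagonal
\STATE $x^{(t+1)}\gets x^{(t)}+\gamma A^\top W(b-Ax^{(t)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

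\begin{teo}[Unknown variances]\label{t:self}
There are $d_0,c,C>0$, depending only on $p,\widetilde\alpha,\widetilde\beta$, such that the following holds if $m\ge d_0n$. There is $Z\ge0$ with $\Ex Z\le CD$ for which, with probability at least $1-Ce^{-cN}$, Algorithm~\ref{a:2} satisfies
\[
\limsup_{t\to\infty}\|A(x^{(t)}-x^\circ)\|^2\le Z .
\]
\end{teo}

The quadratic form $\|A(x^\circ-\widetilde x)\|^2$ has mean $n/\I$ and variance $O(n)$. So if $D/N\to0$, the accumulation points $x$ of both distributed algorithms satisfy $\|A(x-\widetilde x)\|^2/n\to1/\I$ in probability.

\section{Concluding remarks}\label{s:end}
Although the likelihood is unbounded and not concave, LS-EM finds an estimate whose risk is optimal up to the constant in the second term. For the error on the edges, that term depends on the topology only through $\sum_v1/d_v$, up to constant factors. Not knowing the variances does not change its order, and first-order efficiency can be reached by local communication.

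Our constants, including $d_0$, come partly from compactness arguments and are not explicit. Their behavior as $\widetilde\beta/\widetilde\alpha$ tends to one or to infinity remains open. So do the case of unknown $p$ and the sharp error of individual nodes on poorly connected graphs.

\appendix
\subsection{Properties of the graph and of the likelihood}

\begin{IEEEproof}[Proof of Proposition~\ref{p:SD}]
The second chain follows from~\eqref{e:P}, Cauchy--Schwarz and $m\le n^2$. Put $a_v=1/(d_v+1)$ and $\ell_e=a_u+a_v$ for $e=\{u,v\}$. In the formula $R_e=\max_x\{2(x_u-x_v)-x^\top Lx\}$, take $x_u=a_u$, $x_v=-a_v$ and zero elsewhere. This gives $R_e\ge\ell_e$, so $S\ge\sum_vd_va_v^2\ge D/4$. Moreover $\sum_e(R_e-\ell_e)=\sum_va_v-1\le D$ and $R_e^2-\ell_e^2\le2(R_e-\ell_e)$. Hence $S\le2\sum_vd_va_v^2+2D\le4D$.
\end{IEEEproof}

The posterior odds are
\begin{equation}\label{e:odds}
\frac{1-\nu_\theta(r)}{\nu_\theta(r)}=\frac p{1-p}\sqrt{\frac{\theta_0}{\theta_1}}\exp\Big(\frac{r^2}2\Big(\frac1{\theta_0}-\frac1{\theta_1}\Big)\Big).
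\end{equation}
For $\theta\in\Theta$, the functions $\nu_\theta$ and $w_\theta$ are therefore even and strictly decreasing in $|r|$. For each $k\ge0$, the function $r^k\nu_\theta(r)$ and each of its derivatives in $(r,\theta)$ are bounded, uniformly for $\theta$ in a compact subset of $\Theta$. Since $w_\theta$ decreases, $-\log f_\theta$ is concave in $r^2$, which gives
\begin{equation}\label{e:major}
-\log f_\theta(r-a)\le-\log f_\theta(r)-a\psi_\theta(r)+\tfrac12w_\theta(r)a^2 .
\end{equation}

\begin{lemma}[Mean score]\label{l:score}
Let $\Psi(t)=\Ex\psi(\eta_0+t)$. The function $\Psi(t)/t$ is even, strictly decreasing in $|t|$ and at least $\widetilde\beta^{-2}$. It tends to $\I$ as $t\to0$.
\end{lemma}
\begin{IEEEproof}
For $t>0$,
\[
\frac1t\int_\R\psi(r)g_a(r-t)\,dr=\int_0^\infty w(r)\,\frac rt\big[g_a(r-t)-g_a(r+t)\big]dr .
\]
The factor multiplying $w(r)$ is the density of the norm of a Gaussian vector in $\R^3$ with mean $(t,0,0)$ and covariance $aI$. Conditioning on the last two coordinates shows that this norm is strictly stochastically increasing in $t$. Also $w$ is strictly decreasing and at least $\widetilde\beta^{-2}$. Average over the two variances, and note that $\Psi$ is odd with $\Psi'(0)=\I$.
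\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p:pop}]
Write $M=(M_0,M_1)$, $p_0=1-p$ and $p_1=p$. Put $\ell(\theta)=\Ex\log f_\theta(\eta_0)$, $\bar\nu_0=\Ex\nu_\theta(\eta_0)$ and $\bar\nu_1=1-\bar\nu_0$. Both $M$ and $\ell$ are smooth on $(0,\infty)^2$, and
\begin{equation}\label{e:Mgrad}
M_j(\theta)-\theta_j=2\theta_j^2\,\partial_j\ell(\theta)/\bar\nu_j .
\end{equation}
The EM inequality gives $\ell(M(\theta))>\ell(\theta)$ unless $M(\theta)=\theta$. For $\theta\in\Theta$, the monotonicity of $\nu_\theta$ gives $M_0<\sigma^2<M_1$. In particular $M(\Theta)\subset\Theta$.

\emph{Step 1: $\tth$ is the only fixed point in $\Theta$.}
Let $\theta\ne\tth$ be another one. Put $\varrho=f/f_\theta$ and $\Delta=w_\theta-w$, so that $\varrho'=r\Delta\varrho$. The analytic function $\Delta$ is not identically zero, since $f_\theta\ne f$. The gradient function $\Upsilon(a)=\int g_a\varrho$ is smooth on a neighborhood of $[\theta_0,\theta_1]$, and by scaling
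\[
\Upsilon'(a)=\frac1a\int_0^\infty g_a(r)\,r^2\varrho(r)\Delta(r)\,dr .
\]
By~\eqref{e:Mgrad}, $p_j\Upsilon'(\theta_j)=\partial_j\ell(\theta)=0$ for $j=0,1$. It follows that $\Delta$ changes sign at least twice on $(0,\infty)$. Otherwise, as $g_{\theta_1}/g_{\theta_0}$ is strictly increasing, some linear combination of $g_{\theta_0}$ and $g_{\theta_1}$ would have the sign of $\Delta$.

As a function of $z=r^2/2$, the weight solves $dw_\theta/dz=Q_\theta(w_\theta)$, where $Q_\theta(w)=(w-1/\theta_0)(w-1/\theta_1)$. The difference $Q=Q_\theta-Q_{\tth}$ is affine, and for suitable continuous $B_1,B_2$,
\[
d\Delta/dz=B_1\Delta+Q(w)=B_2\Delta+Q(w_\theta).
\]
Since $w$ is monotone, the derivative of $e^{-\int B_1}\Delta$ changes sign at most once. So $\Delta$ changes sign exactly twice, say at $r_1<r_2$.

Suppose that one of the intervals $[1/\theta_1,1/\theta_0]$ and $[1/\tth_1,1/\tth_0]$ contains the other. Then $Q$ has constant sign on the smaller interval, as one checks at its endpoints. One of the two differential equations then allows $\Delta$ at most one sign change, which is impossible. Hence $\theta_0-\tth_0$ and $\theta_1-\tth_1$ are nonzero and have the same sign.

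Assume they are negative. Then $\Delta(\infty)>0$, so $\Delta$ has signs $+,-,+$. For $\theta_0<a<\theta_1$, the ratio $g_a/g_{\theta_0}$ is a multiple of a power of $g_{\theta_1}/g_{\theta_0}$ with exponent in $(0,1)$. Subtracting a chord of this concave function, we find $k_0,k_1$ such that $g_a-k_0g_{\theta_0}-k_1g_{\theta_1}$ vanishes at $r_1,r_2$ and has signs $-,+,-$. Thus $\Upsilon'(a)<0$. Since $p_0\Upsilon(\theta_0)+p_1\Upsilon(\theta_1)=1$, we get $\Upsilon(\theta_1)<1$. However, $|r|$ is stochastically larger under $f$ than under $f_\theta$, so
\[
p\Upsilon(\theta_1)=\int(1-\nu_\theta)f>\int(1-\nu_\theta)f_\theta=p .
\]
This is a contradiction. If both differences are positive, all these signs are reversed and the contradiction is the same.

\emph{Step 2: orbits stay in a compact subset of $(0,\infty)^2$.}
After one step, $\theta_0\le\sigma^2\le\theta_1$. On $\sigma\le|r|\le2\sigma$ we then have $f_\theta\le C$ and $g_{\theta_1}\ge c\theta_1^{-1/2}$, so $\bar\nu_1\ge c\theta_1^{-1/2}$. Cauchy--Schwarz gives $M_1\le C\bar\nu_1^{-1/2}\le C\theta_1^{1/4}$. Hence $\theta_1$ stays bounded.

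As $\theta_0\to0$, \eqref{e:odds} shows that $\nu_\theta\to1$ on $|r|\le4\sqrt{\theta_0}$, uniformly in $\theta_1\ge\sigma^2$. The probability density proportional to $\nu_\theta f$ thus gives mass at most $1/2+o(1)$ to $|r|\le2\sqrt{\theta_0}$. Therefore $M_0\ge(2-o(1))\theta_0$. So small values of $\theta_0$ increase, and on the remaining compact set $M_0$ is bounded below.

\emph{Step 3: convergence.}
By the EM inequality, the accumulation points of an orbit are fixed points with a common value of $\ell$. The only candidates are $\tth$ and $(\sigma^2,\sigma^2)$, and $\ell$ is strictly larger at the first. So the orbit converges to one of them. As $\theta\to(\sigma^2,\sigma^2)$ in $\Theta$, the quotient $(\nu_\theta(0)-\nu_\theta(r))/(\theta_1-\theta_0)$ is bounded by $Cr^2$ and tends to $p_0p_1r^2/(2\sigma^4)$. Hence
\[
\frac{M_1-M_0}{\theta_1-\theta_0}=\frac{\mathrm{Cov}(1-\nu_\theta(\eta_0),\eta_0^2)}{\bar\nu_0\bar\nu_1(\theta_1-\theta_0)}\longrightarrow\frac{\mathrm{Var}(\eta_0^2)}{2\sigma^4}>1,
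\]
because $\Ex\eta_0^4>3\sigma^4$. This excludes convergence to $(\sigma^2,\sigma^2)$.

\emph{Step 4: contraction.}
By~\eqref{e:Mgrad}, the Jacobian of $M$ at $\tth$ is $I-\mathcal J_c^{-1}\mathcal J$. Here $\mathcal J$ is the Fisher information matrix for $\theta$, and $\mathcal J_c=\diag(p_j/(2\tth_j^2))$ is the same matrix when the component label is also observed. Conditional Jensen gives $\mathcal J\preceq\mathcal J_c$. Also $\mathcal J\succ0$, since $\partial_{\theta_0}f_\theta$ and $\partial_{\theta_1}f_\theta$ are linearly independent on $\Theta$. In the norm defined by $\mathcal J_c$, the Jacobian therefore has norm less than one.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:lower}: the lower bound}\label{s:lowerproof}
Put $y=(I-P)\eta$ and $h^\circ=A(x^\circ-\widetilde x)=P\psi(\eta)/\I$. Let $\chi(r)=r-\psi(r)/\I$. We call a random vector $h$ an \emph{equivariant error} if $h=P\eta+g(y)$ for a square integrable $H$-valued function $g$. In that case $h-h^\circ=P\chi(\eta)+g(y)$.

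For $v\in H$, integration by parts along $v$ gives
\begin{equation}\label{e:ibp}
\Ex[\langle v,\psi(\eta)\rangle k(\eta)\mid y]=\Ex[\partial_vk(\eta)\mid y]
\end{equation}
for every smooth $k$ with bounded gradient. In particular $\Ex[h^\circ\mid y]=0$. Since also $\Ex[\chi(\eta_0)\psi(\eta_0)]=0$, every equivariant error satisfies
\begin{equation}\label{e:pyth}
\Ex[hh^\top]=P/\I+\Ex[(h-h^\circ)(h-h^\circ)^\top].
\end{equation}

\begin{lemma}\label{l:equiv}
Every equivariant error satisfies $\Ex\|h-h^\circ\|^2\ge cS$.
\end{lemma}
\begin{IEEEproof}
If $T$ is an $H$-valued random vector with $\Ex[T\mid y]=0$, Cauchy--Schwarz gives
\begin{equation}\label{e:test}
\Ex\|h-h^\circ\|^2\cdot\Ex\|T\|^2\ge\big(\Ex\langle\chi(\eta),T\rangle\big)^2 .
\end{equation}
For a small constant $r_0$, let $\E_1=\{e:R_e\le r_0\}$, $\E_2=\E\setminus\E_1$ and $S_j=\sum_{e\in\E_j}R_e^2$. It suffices to construct, for each $j$, such a $T$ with $\Ex\langle\chi(\eta),T\rangle\ge cS_j$ and $\Ex\|T\|^2\le CS_j$.

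\emph{Small resistances.}
The function $\chi'$ is even and bounded, with bounded derivatives. It satisfies $\Ex\chi'(\eta_0)=0$ and $k_0:=\Ex\chi'(\eta_0)^2>0$. Let $X$ be diagonal, with entries $\chi'(y_e)$ on $\E_1$ and zero elsewhere. Take $T=PXP\psi(\eta)$. By~\eqref{e:ibp}, $\Ex[T\mid y]=0$ and
\[
\Ex\langle\chi(\eta),T\rangle=\sum_{e\in\E_1}\sum_iP_{ei}^2\,\Ex[\chi'(y_e)\chi'(\eta_i)].
\]
For $i=e$ the expectation is at least $k_0-C\sqrt{R_e}$, because $\Ex(y_e-\eta_e)^2=\sigma^2R_e$. For $i\ne e$, the variable $y_e+P_{ei}\eta_i$ is independent of $\eta_i$. Expand $\chi'(y_e)$ around it. The first two terms contribute nothing, since $\Ex\chi'(\eta_i)=\Ex[\eta_i\chi'(\eta_i)]=0$, so the expectation is $O(P_{ei}^2)$. By~\eqref{e:P}, $\sum_iP_{ei}^4\le R_e^3$. For small $r_0$, the double sum is therefore at least $k_0S_1/2$.

Again by~\eqref{e:ibp}, $\Ex[P\psi(\eta)\psi(\eta)^\top P\mid y]=\Ex[P\diag(\psi'(\eta))P\mid y]\preceq CP$. Hence $\Ex\|T\|^2\le C\,\Ex\|PXP\|_F^2$. Define $X_0$ like $X$, with $\eta_e$ in place of $y_e$. Independence gives $\Ex\|PX_0P\|_F^2=k_0S_1$, while
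\[
\Ex\|P(X-X_0)P\|_F^2\le\sum_{e\in\E_1}R_e\,\Ex\big(\chi'(y_e)-\chi'(\eta_e)\big)^2\le CS_1 .
\]

\emph{Large resistances.}
Let $\Lambda_e=\prod_if(\eta_i-P_{ei})/f(\eta_i)$ and $T=\sum_{e\in\E_2}(\Lambda_e-1)P_e$. Shifting $\eta$ by $P_e\in H$ does not change $y$, so $\Ex[\Lambda_e\mid y]=1$. Moreover,
\[
\Ex\langle\chi(\eta),T\rangle=\sum_{e\in\E_2}\sum_iP_{ei}\big(P_{ei}-\Psi(P_{ei})/\I\big)\ge cS_2 .
\]
Indeed, by Lemma~\ref{l:score} all terms are nonnegative, and the term $i=e$ is at least $cR_e^2$.

Put $l_a(r)=f(r-a)/f(r)-1$. For $|a|\le1$ we have $|f''(r-a)|/f(r)\le Ce^{C|r|}$, so $\|l_a-a\psi\|_{L^2(f)}\le Ca^2$. Define Gram matrices $\Gamma^i_{ee'}=\langle l_{P_{ei}},l_{P_{e'i}}\rangle_{L^2(f)}$, and let $\Gamma=\sum_i\Gamma^i$. For $z\in\R^\E$,
\[
z^\top\Gamma z\le2\I\|Pz\|^2+C\big\|(P\odot P)|z|\big\|^2\le C\|z\|^2,
\]
since the spectral norm is submultiplicative for $\odot$. By independence, $\mathrm{Cov}(\Lambda_e,\Lambda_{e'})=\prod_i(1+\Gamma^i_{ee'})-1$. Expanding the product and applying the Schur product theorem gives $\mathrm{Cov}(\Lambda)\preceq\sum_{k\ge1}\Gamma^{\odot k}/k!$. Thus $\|\mathrm{Cov}(\Lambda)\|\le e^{\|\Gamma\|}\le C$, and
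\[
\Ex\|T\|^2=\sum_{e,e'\in\E_2}P_{ee'}\mathrm{Cov}(\Lambda_e,\Lambda_{e'})\le C\sum_{e\in\E_2}R_e\le CS_2/r_0 .
\]
\end{IEEEproof}

To prove the theorem, let $\widehat x$ have finite worst-case risk $\mathcal R$. For $v\in H$ put $h_v(\eta)=A\widehat x(v+\eta)-v$. Then $h_v(\eta+v')-v'=h_{v+v'}(\eta)$ for $v'\in H$. Let $\bar h_k$ be the average of $h_v$ over the ball of radius $k$ in $H$. Its squared norm in $L^2$ of the law of $\eta$ is at most $\mathcal R$. For fixed $v'$, the ball and its translate differ in a vanishing fraction of their volume, so $\bar h_k(\cdot+v')-v'-\bar h_k\to0$ in this space.

Let $h$ be a weak limit of a subsequence. Since $f$ is positive and continuous, the convergence is also weak in $L^2$ of Lebesgue measure on bounded sets. Hence $h(\eta+v')=h(\eta)+v'$ almost everywhere, for each $v'\in H$. By Fubini's theorem, $h$ is an equivariant error. Now~\eqref{e:pyth}, Lemma~\ref{l:equiv} and Proposition~\ref{p:SD} give $\mathcal R\ge\Ex\|h\|^2\ge n/\I+cD$.\hfill$\blacksquare$

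\subsection{Proof of Theorem~\ref{t:main}: convergence and accuracy of Algorithm~\ref{a:1}}
We represent a state $x$ by its error $h=A(x-\widetilde x)\in H$. Its residual is $r=\eta-h$, and we put $u=h-h^\circ$. Define
\[
F(h)=-\sum_e\log f(\eta_e-h_e).
\]
The gradient of $F$ in $H$ is $\nabla F(h)=-P\psi(\eta-h)$, and it is $C$-Lipschitz. Our first lemma shows that, up to an additive error of order $S$, the function $F$ obeys the growth and gradient inequalities of a strongly convex function on all of $H$.

\begin{lemma}[Global Lyapunov function]\label{l:lyap}
There are a constant $C_0$ and a random variable $Z_1\ge0$, with $\Ex Z_1\le CS$ and $\Pr(Z_1>Cn)\le2e^{-n}$, such that $\Phi(h)=F(h)-F(h^\circ)+C_0Z_1$ satisfies
\begin{equation}\label{e:lyap}
c\|u\|^2\le\Phi(h)\le C(\|u\|^2+Z_1),\qquad\|u\|^2\le C(\|\nabla F(h)\|^2+Z_1)
\end{equation}
for all $h\in H$.
\end{lemma}
\begin{IEEEproof}
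We use the following standard fact. If $X$ has independent, centered, uniformly sub-Gaussian entries and $\Pi$ is an orthogonal projection of rank $k$, then for small $c$ and a standard Gaussian vector $\xi$,
\begin{equation}\label{e:subg}
\Ex e^{c\|\Pi X\|^2}=\Ex e^{\sqrt{2c}\langle\Pi\xi,X\rangle}\le\Ex e^{\|\Pi\xi\|^2/4}=2^{k/2}.
\end{equation}

\emph{Step 1: a uniform bound by smoothing.}
Let $\mu=\widetilde\beta^{-2}$ and $q(r)=\psi(r)-\mu r$. Define
\[
\varphi(t;r)=t\,[q(r)-q(r-t)],\qquad\varphi_e(t)=\Ex\varphi(t;\eta_0)-\varphi(t;\eta_e).
\]
Lemma~\ref{l:score} gives $\Ex\varphi(t;\eta_0)\ge0$. The $\varphi_e$ are independent and centered. Since $q$ is a multiple of $r\nu(r)$,
\[
|\varphi_e(t)|\le C\min(|t|,t^2),\qquad|\varphi_e'''(t)|\le C(1+|\eta_e|).
\]
Put $G(v)=\sum_e\min(v_e^2,v_e^4)$. For fixed $v$ and $a>0$, Hoeffding's lemma gives $\Ex\exp(a\sum_e\varphi_e(v_e))\le\exp(C_1a^2G(v))$. For $u\in H$ and a constant $\varsigma>0$, let $\gamma_u$ be the law of $u+\varsigma P\xi$. The variable
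\[
\Xi=\int\exp\Big(a\sum_e\varphi_e(v_e)-C_1a^2G(v)\Big)\gamma_0(dv)
\]
has mean at most one. The relative entropy of $\gamma_u$ with respect to $\gamma_0$ is $\|u\|^2/(2\varsigma^2)$. Also $\int G\,d\gamma_u\le4\|u\|^2+48\varsigma^4S$, because $\min((t+t')^2,(t+t')^4)\le4t^2+16t'^4$.

Let $\bar\varphi_e(t)=\int\varphi_e(t+v_e)\gamma_0(dv)$. A change of measure and Jensen's inequality give, for all $u\in H$ at once,
\[
\sum_e\bar\varphi_e(u_e)\le\frac{\log\Xi}a+\Big(\frac1{2a\varsigma^2}+4C_1a\Big)\|u\|^2+48C_1a\varsigma^4S .
\]
Choose $a$ small and then $\varsigma$ large, so that the bracket is at most $\mu/8$. Under $\gamma_0$, the entry $v_e$ is centered with variance $\varsigma^2R_e$. Hence $|\bar\varphi_e'-\varphi_e'|\le CR_e(1+|\eta_e|)$, and
\[
|\bar\varphi_e(t)-\bar\varphi_e(0)-\varphi_e(t)|\le CR_e(1+|\eta_e|)|t|\le\tfrac\mu8t^2+CR_e^2(1+\eta_e^2).
\]
We conclude that $\sum_e\varphi_e(u_e)\le\frac\mu4\|u\|^2+CZ_0$ for all $u\in H$, where
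\[
Z_0=\log(1+\Xi)+\Big|\sum_e\bar\varphi_e(0)\Big|+\sum_eR_e^2(1+\eta_e^2).
\]
The $\bar\varphi_e(0)$ are independent, centered and bounded by $CR_e$. Since $S\ge1$ and $R_e\le1$, each of the three terms has an exponential moment at most $e^{CS}$, for a small enough exponent. H\"older's inequality gives $\Ex e^{cZ_0}\le e^{CS}$.

\emph{Step 2: centering at $h^\circ$.}
As $q,q',q''$ are bounded, Young's inequality gives
\[
|\varphi(t;r-z)-\varphi(t;r)|\le C|t|\min(|t|,1)\min(|z|,1)\le C|t|^{3/2}\min(|z|,1)\le\tfrac\mu4t^2+C\min(z^2,z^4).
\]
Set $Z_1=Z_0+G(h^\circ)+\|\nabla F(h^\circ)\|^2$. Taking $z=h^\circ_e$ and using Step~1, we obtain for all $u\in H$
\begin{equation}\label{e:secant}
\langle u,\nabla F(h^\circ+u)-\nabla F(h^\circ)\rangle=\mu\|u\|^2+\sum_e\varphi(u_e;\eta_e-h_e^\circ)\ge\tfrac\mu2\|u\|^2-CZ_1 .
\end{equation}
The last inequality in~\eqref{e:lyap} follows by Cauchy--Schwarz. The upper bound on $\Phi$ follows from the Lipschitz property of $\nabla F$. For the lower bound, integrate $\langle u,\nabla F(h^\circ+tu)-\nabla F(h^\circ)\rangle$ over $t\in[0,1]$. For a small constant $t_*$, bound it below by $-Ct\|u\|^2$ on $[0,t_*]$. On $[t_*,1]$ it is at least $\frac\mu2t\|u\|^2-CZ_1/t$, by~\eqref{e:secant}. This yields $F(h)-F(h^\circ)\ge c\|u\|^2-CZ_1$.

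\emph{Step 3: the size of $Z_1$.}
Independence and~\eqref{e:P} give $\Ex(h_e^\circ)^4\le CR_e^2$, so $\Ex G(h^\circ)\le CS$. Let $\zeta=\psi'(\eta)-\I$. Since $P\psi(\eta)=\I h^\circ$, Taylor's formula gives
\[
\|\nabla F(h^\circ)\|^2\le2\|P(\zeta\odot h^\circ)\|^2+C\sum_e(h_e^\circ)^4 .
\]
Furthermore,
\[
\Ex\|P(\zeta\odot h^\circ)\|^2=\I^{-2}\sum_{e,e',i,i'}P_{ee'}P_{ei}P_{e'i'}\,\Ex[\zeta_e\zeta_{e'}\psi(\eta_i)\psi(\eta_{i'})].
\]
As $\psi'$ is even and $\psi$ is odd, only terms with $i=i'$ remain. As the $\zeta_e$ are centered, only those with $e=e'$ then remain. The sum is thus at most $C\sum_{e,i}R_eP_{ei}^2=CS$. This proves $\Ex Z_1\le CS$. The tail bound follows from $Z_1\le Z_0+C\|h^\circ\|^2$, from~\eqref{e:subg} and from $S\le n$.
\end{IEEEproof}

\smallskip
By Proposition~\ref{p:pop}, the orbit $\{M^t(\theta^{(0)})\}_{t\ge0}$ together with $\tth$ is a compact subset of $\Theta$. Fix a finite union $K\subset\Theta$ of closed rectangles that contains this set in its interior. Put $\kappa=\sqrt{n/m}$, so that choosing $d_0$ large makes $\kappa$ small. Define
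\[
Y=\sup_{\theta\in K,\ g}\|Pg(\eta)\|,\qquad U=\sup_{\theta\in K,\ g}\Big|\frac1m\sum_eg(\eta_e)-\Ex g(\eta_0)\Big|,\qquad\B=\{e:|\eta_e|\le\kappa\}.
\]
In $Y$, $g$ ranges over the odd functions $r$, $r\nu_\theta$, $\partial_{\theta_j}(r\nu_\theta)$, $\partial_r\nu_\theta$ and $\partial_r(r^2\nu_\theta)$. In $U$, it ranges over $|r|$, $r^2$, $\nu_\theta$ and $r^2\nu_\theta$. Note that $\|h^\circ\|\le CY$. Finally, let
\[
Z_2=Z_1+n\kappa^2+\kappa\sum_{e\in\B}(h_e^\circ)^2 .
\]

\begin{lemma}[Concentration]\label{l:conc}
We have $\Ex U^2\le C/m$ and $\Ex Z_2\le CS$. The event
\[
\Omega_0=\{Y^2+Z_2\le Cn,\quad U\le C\kappa,\quad|\B|\ge c\kappa m\}
\]
has probability at least $1-Ce^{-cn}$.
\end{lemma}
\begin{IEEEproof}
Let $X_\theta=g(\eta)-\Ex g(\eta_0)$ for one of the listed functions other than $r^2$. The fundamental theorem of calculus on each rectangle gives
\[
\sup_K\|\Pi X_\theta\|^2\le C\sum_\partial\int_K\|\Pi\partial X_\theta\|^2d\theta,\qquad\partial\in\{1,\partial_{\theta_0},\partial_{\theta_1},\partial_{\theta_0}\partial_{\theta_1}\}.
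\]
By Jensen's inequality, \eqref{e:subg} therefore holds for this supremum, with a smaller $c$. Take $\Pi=P$ for $Y$, and the projection onto constant vectors for $U$. The function $r^2$ is handled by its variance and Bernstein's inequality.

The size of $\B$ is binomial with mean at least $c\kappa m\ge cn$, so Chernoff's bound applies. Since $Z_2\le Z_1+n+CY^2$, the probability bound follows. By symmetry of the noise,
\[
\Ex[1_{e\in\B}(h_e^\circ)^2]=\I^{-2}\sum_iP_{ei}^2\,\Ex[1_{e\in\B}\psi(\eta_i)^2]\le C\kappa R_e .
\]
Hence $\Ex Z_2\le CS+Cn\kappa^2\le CS$.
\end{IEEEproof}

For $t\ge1$, let $J$ be the set of edges zeroed by $\mathcal P_s$ when $\pi^{(t)}$ is formed, and let $r=\eta-h^{(t)}$. If $\theta^{(t-1)}\in\Theta$, then $J$ consists of $s$ edges with the smallest $|r_e|$. So $\|r_J\|^2\le(s/|\mathcal A|)\|r_{\mathcal A}\|^2$ for every nonempty set $\mathcal A$ of at least $s$ edges. On $\Omega_0$ and for small $\kappa$, we may take $\mathcal A=\E$ or $\mathcal A=\B$. With $r=\eta-h^\circ-u^{(t)}$ and $s/|\B|\le C\kappa$, this gives
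\begin{equation}\label{e:proj}
\|r_J\|^2\le Cn+2\|h^{(t)}\|^2,\qquad\|r_J\|^2\le C\big(Z_2+\kappa\|u^{(t)}\|^2\big).
\end{equation}

\begin{lemma}[Variance update]\label{l:var}
For every $C_*$ there are $C',\kappa'>0$ such that, on $\Omega_0$, the conditions $\kappa\le\kappa'$, $\theta^{(t-1)}\in K$ and $\|h^{(t)}\|^2\le C_*n$ imply
\[
\|\theta^{(t)}-M(\theta^{(t-1)})\|\le C'(U+\kappa^2).
\]
Moreover, both denominators in Step~7 of Algorithm~\ref{a:1} are at least $cm$.
\end{lemma}
\begin{IEEEproof}
Let $h=h^{(t)}$ and let $g$ be $\nu_\theta$, $r^2\nu_\theta$ or $r^2$, with $\theta=\theta^{(t-1)}$. Since $g''$ is bounded and $h\in H$,
\[
\Big|\sum_e\big(g(\eta_e-h_e)-g(\eta_e)\big)\Big|\le\|Pg'(\eta)\|\|h\|+C\|h\|^2\le C'n .
\]
The projection changes the sums in Step~7 by at most $s+\|r_J\|^2\le C'n$, and $\epsilon^{(t-1)}\le1$. After division by $m$, the numerators and denominators are thus within $C'(U+\kappa^2)$ of those defining $M$. The latter denominators are bounded below on $K$.
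\end{IEEEproof}

\begin{lemma}[State update]\label{l:state}
There is $\delta_*>0$ such that the following holds on $\Omega_0$ for small $\kappa$. Let $t\ge1$ and $\theta^{(t-1)},\theta^{(t)}\in K$, and put $\delta_t=\|\theta^{(t-1)}-\tth\|+\|\theta^{(t)}-\tth\|$. Then $\|h^{(t+1)}\|^2\le C(n+\|h^{(t)}\|^2)$. If also $\delta_t\le\delta_*$, then
\begin{equation}\label{e:rec}
\Phi(h^{(t+1)})\le(1-c)\Phi(h^{(t)})+C(n\delta_t^2+Z_2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $h\in H$, $r=\eta-h$ and $\theta\in K$, we have
\begin{equation}\label{e:pert}
\|Pr\|+\|P(r\nu_\theta(r))\|\le C(Y+\|h\|),\qquad\|P(r\nu_\theta(r)-r\nu(r))\|\le C\|\theta-\tth\|(Y+\|h\|).
\end{equation}
The first bound holds because the functions defining $Y$ are Lipschitz in $r$. For $\theta$ near $\tth$, the second follows by integrating the same bound for $\partial_{\theta_j}(r\nu_\theta)$ along a segment. For the other $\theta\in K$ it follows from the first.

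Now take $h=h^{(t)}$ and $\Delta=h^{(t+1)}-h$. The weights in $W$ lie between two positive constants, and the normal equations read $PW\Delta=PWr$. We have
\[
Wr=\frac r{\theta_1^{(t)}}+\Big(\frac1{\theta_0^{(t)}}-\frac1{\theta_1^{(t)}}\Big)\big(r\nu_{\theta^{(t-1)}}(r)+z\big),
\]
where $z$ is supported on $J$ and $|z_e|\le|r_e|$. By~\eqref{e:pert},
\[
PW\Delta=-\nabla F(h)+\rho,\qquad\|\rho\|\le C\delta_t(Y+\|h\|)+C\|r_J\| .
\]
With~\eqref{e:proj} and~\eqref{e:pert}, this gives $\|\Delta\|\le C(\sqrt n+\|h\|)$, which is the first claim.

The projection can only increase a weight. So $W_{ee}\ge w(r_e)-C\delta_t\ge\frac23w(r_e)$ if $\delta_*$ is small. By~\eqref{e:major},
\[
F(h+\Delta)-F(h)\le\langle\nabla F(h),\Delta\rangle+\tfrac34\Delta^\top W\Delta=\langle\rho,\Delta\rangle-\tfrac14\Delta^\top W\Delta\le-c\|\nabla F(h)\|^2+C\|\rho\|^2 .
\]
The last step uses Young's inequality and $\|\nabla F(h)\|\le C\|\Delta\|+\|\rho\|$. By~\eqref{e:proj},
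\[
\|\rho\|^2\le C(\delta_t^2+\kappa)\|u^{(t)}\|^2+C(n\delta_t^2+Z_2).
\]
By~\eqref{e:lyap}, $\|\nabla F(h)\|^2\ge c\Phi(h)-CZ_1$ and $\|u^{(t)}\|^2\le C\Phi(h)$. For small $\delta_*$ and $\kappa$, \eqref{e:rec} follows.
\end{IEEEproof}

\smallskip
\emph{Proof of items 2 and 3.}
Use the norm of Proposition~\ref{p:pop}. Choose a closed ball $K_0$ around $\tth$, inside the interior of $K$, on which $M$ contracts by a factor $\lambda_0\in(0,1)$. Take it so small that $\theta^{(t-1)},\theta^{(t)}\in K_0$ implies $\delta_t\le\delta_*$. Next, choose $t_0\ge1$ such that $M^t(\theta^{(0)})$ lies in the ball of half the radius for all $t\ge t_0-1$. These choices do not depend on the graph. We choose $d_0$ last, and we work on $\Omega_0$.

The first iterate is $h^{(1)}=P\eta$, so $\|h^{(1)}\|\le Y$. The map $M$ is Lipschitz on $K$. Applying Lemma~\ref{l:var} and the first claim of Lemma~\ref{l:state} alternately, we get for small $\kappa$
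\[
\|h^{(t)}\|^2\le Cn,\qquad\|\theta^{(t)}-M^t(\theta^{(0)})\|\le C\kappa,\qquad\theta^{(t)}\in K\qquad(1\le t\le t_0).
\]
In particular $\theta^{(t_0-1)},\theta^{(t_0)}\in K_0$ and $\Phi(h^{(t_0)})\le Cn$.

Suppose that $\theta^{(t_0-1)},\dots,\theta^{(t)}\in K_0$ for some $t\ge t_0$. Iterating~\eqref{e:rec} gives $\Phi(h^{(t+1)})\le Cn$. Hence $\|h^{(t+1)}\|^2\le C_*n$, with $C_*$ independent of $t$ and $\kappa$. By Lemma~\ref{l:var}, the distance from $\theta^{(t+1)}$ to $\tth$ is at most $\lambda_0$ times that from $\theta^{(t)}$, plus $C(U+\kappa^2)$. For small $\kappa$ this keeps $\theta^{(t+1)}$ in $K_0$. By induction these bounds hold for all $t\ge t_0$, and
\[
\|\theta^{(t)}-\tth\|\le C(\lambda_0^t+U+\kappa^2)\qquad(t\ge0).
\]
This is~\eqref{e:main2} with $Z'=C(U+\kappa^2)$, because $\Ex U^2\le C/m\le C(n/m)^2$. It also gives $n\delta_t^2\le C(n\lambda_0^{2t}+Z_2)$. Then~\eqref{e:rec} and~\eqref{e:lyap} yield $\|u^{(t)}\|^2\le C(n\lambda^t+Z_2)$ on $\Omega_0$, for some $\lambda\in(\lambda_0,1)$.

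Outside $\Omega_0$ we use a crude bound. Every iterate has the form $h=A(A^\top WA)^\dag A^\top W\eta$ with positive weights. The $(e,i)$ entry of this matrix is the current through $i$ when a unit current is sent between the ends of $e$, so its modulus is at most one. Hence $\|u^{(t)}\|^2\le Cm^2\|\eta\|^2$ for all $t$. Thus~\eqref{e:main1} holds with
\[
Z=CZ_2+Cm^2\|\eta\|^2\,1_{\Omega_0^c}.
\]
By Cauchy--Schwarz, the second term has mean at most $Cm^3e^{-cn}\le C$. So $\Ex Z\le CS\le CD$.

The residuals of Algorithm~\ref{a:1} depend on $b$ only through $(I-P)b=(I-P)\eta$. Therefore $h^{(t)}$ is an equivariant error in the sense of Appendix~B. Taking the trace in~\eqref{e:pyth}, and using~\eqref{e:main1} and Lemma~\ref{l:equiv}, gives~\eqref{e:main3}. Since $x^{(t)}-\widetilde x=L^\dag A^\top h^{(t)}$ and $\|L^\dag A^\top\|^2=1/\lambda_2$, the same identity gives~\eqref{e:main4}.\hfill$\blacksquare$

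\smallskip
For item~1 we must exclude continua of stationary points. The next lemma is the tool.

\begin{lemma}[Nondegeneracy]\label{l:nondeg}
For small $\kappa$, the following holds with probability at least $1-Ce^{-cm}$. There are no $h,v\in H$, $\theta\in K$, $J\subset\E$ and $\omega\in\R^2\setminus\{0\}$ with $\|h\|^2\le2C_*n$ and $|J|\le n$ such that $r=\eta-h$ satisfies
\begin{equation}\label{e:deg}
\psi_\theta'(r_e)\,v_e=\omega^\top\nabla_\theta\psi_\theta(r_e)\qquad\text{for all }e\notin J .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume $\|\omega\|=1$. The function $k_{\theta,\omega}=\psi_\theta'\cdot\omega^\top\nabla_\theta\psi_\theta$ is odd and analytic. It is not identically zero. Otherwise $\omega^\top\nabla_\theta\log f_\theta$ would be constant, hence zero since it has mean zero under $f_\theta$, contradicting the linear independence of the two derivatives of $f_\theta$. By compactness, there are finitely many nondegenerate compact intervals in $(0,\infty)$ such that each $k_{\theta,\omega}$ has no zero on one of them.

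Suppose~\eqref{e:deg} holds. Let $I_0$ be such an interval and $I_1$ its middle third. Multiply~\eqref{e:deg} by $\psi_\theta'(r_e)$. This shows that one of $\pm v$ has the sign of $r_e$ on every edge $e\notin J$ with $|r_e|\in I_0$. At most $Cn$ edges have $|h_e|$ larger than the length of $I_1$. So that vector has the sign of $\eta_e$ on all but $Cn$ of the edges with $|\eta_e|\in I_1$. After a small perturbation in $H$ it has no zero entry, and its signs define an acyclic orientation of the graph.

Two distinct orientations with equal outdegrees differ on a directed cycle. So the number of acyclic orientations is at most
\[
\prod_v(d_v+1)\le(1+2m/N)^N\le e^{2\kappa m}.
\]
For a fixed orientation and interval, the number of edges with $|\eta_e|\in I_1$ and the opposite sign is binomial, with mean at least $cm$. For small $\kappa$, it is at most $Cn=C\kappa^2m$ with probability at most $e^{-cm}$. A union bound completes the proof.
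\end{IEEEproof}

\emph{Proof of item 1.}
Work on $\Omega_0$. Put $\pi_{e0}=1-\pi_e$ and $\pi_{e1}=\pi_e$, and consider
\[
V=\sum_{j=0,1}\Big[\frac\epsilon{2\theta_j}+\sum_e\pi_{ej}\Big(\frac{(b-Ax)_e^2}{2\theta_j}+\frac12\log\theta_j+\log\frac{\pi_{ej}}{p_j}\Big)\Big].
\]
This is the Lyapunov function of~\cite{RCF}, with its regularization term adjusted to match Step~7. Steps~4, 5 and~7 minimize $V$ exactly over $x$, over vectors $\pi\in[0,1]^\E$ with at least $s$ zeros, and over $\theta$. For Step~5, note that forcing $\pi_e=0$ costs $-\log\nu_\theta(r_e)$. Lowering $\epsilon$ lowers $V$ too. Since $\theta^{(t)}\in K$, the values of $V$ are bounded below.

Step~4 decreases $V$ by at least $c\|h^{(t+1)}-h^{(t)}\|^2$. Step~7 decreases it by
\[
\tfrac12\sum_j\Big(\sum_e\pi^{(t+1)}_{ej}\Big)(a_j-1-\log a_j),\qquad a_j=\theta_j^{(t+1)}/\theta_j^{(t)},
\]
and the inner sums are at least $cm$. Hence the increments of $(x^{(t)},\theta^{(t)})$ tend to zero, and so does $\epsilon^{(t)}$. The sequence is bounded, so its set of accumulation points is nonempty and connected.

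Pass to a convergent subsequence along which $J$ is constant. We see that each accumulation point is a fixed point in the stated sense. It is also a stationary point in $(x,\theta)$ of one of the functions
\[
V_J(b,x,\theta)=-\sum_{e\in J}\log g_{\theta_0}(r_e)-\sum_{e\notin J}\log f_\theta(r_e),\qquad r=b-Ax .
\]
It remains to show that there are at most countably many accumulation points.

The triples $(b,x,\theta)$ with $\sum_vx_v=0$, $\theta\in\Theta$ and $\nabla_{x,\theta}V_J=0$ form a real analytic set. Every such set is a countable union of smooth submanifolds~\cite{BM}. By Sard's theorem, $b$ is almost surely a regular value of the projection $(b,x,\theta)\mapsto b$ on each of them, for every $J$. Let $\Omega$ be the intersection of this event, $\Omega_0$ and the event of Lemma~\ref{l:nondeg}. Submanifolds of dimension at most $m$ have at most countably many points above a regular value.

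Suppose that an accumulation point lies on a submanifold of larger dimension. By the submersion theorem, a smooth family of stationary points $(x,\theta)(b',z)$ passes through it. Here $b'$ ranges over a neighborhood of $b$, $z$ is a real parameter near zero, and $\partial_z(x,\theta)\ne0$. By stationarity, the value of $V_J$ along the family does not depend on $z$. Its derivative in $b'_e$ is $\psi_\theta(r_e)$ for $e\notin J$ and $r_e/\theta_0$ for $e\in J$. So these quantities do not depend on $z$ either.

Set $b'=b$. If $\theta$ were constant near $z=0$, then so would be $r$, since $\psi_\theta$ has discrete level sets. Then $x$ would be constant too, which is excluded. Thus $\partial_z\theta\ne0$ for some arbitrarily small $z$. For such $z$ we have $\theta\in K$ and $\|h\|^2\le2C_*n$. Differentiating $\psi_\theta(r_e)$ gives~\eqref{e:deg} with $v=A\partial_zx$ and $\omega=\partial_z\theta$, contrary to Lemma~\ref{l:nondeg}. On $\Omega$ the set of accumulation points is therefore countable and connected, so it is a single point.\hfill$\blacksquare$

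\subsection{Proofs of Theorems~\ref{t:dist} and~\ref{t:self}: the distributed algorithms}

\begin{IEEEproof}[Proof of Theorem~\ref{t:dist}]
Since $w\le\widetilde\alpha^{-2}$, \eqref{e:major} and the condition on $\tau$ give
\[
F(h^{(t+1)})-F(h^{(t)})\le-\tfrac\tau2\|A^\top\psi(\eta-h^{(t)})\|^2\le-\tfrac{\tau\lambda_2}2\|\nabla F(h^{(t)})\|^2 .
\]
By~\eqref{e:lyap}, $\Phi\le C_2(\|\nabla F\|^2+Z_1)$ for a constant $C_2\ge\widetilde\alpha^2\ge\tau\lambda_2$. Therefore
\[
\Phi(h^{(t+1)})-C_2Z_1\le\Big(1-\frac{\tau\lambda_2}{2C_2}\Big)\big(\Phi(h^{(t)})-C_2Z_1\big).
\]
Iterate this inequality and apply~\eqref{e:lyap} again. The claim follows with $Z=CZ_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:self}]
Let $K\subset\Theta$ be a square centered at $\tth$, and work on the event $\Omega_0$ of Lemma~\ref{l:conc}. The matrix $I-\gamma L$ preserves averages and contracts vectors of zero sum. So $y^{(t)}$ converges geometrically to the least squares estimate, whose residual is $\eta-P\eta$. The node average of $\mu^{(t)}$ always equals that of $\phi(y^{(t)})$. Hence every $\mu_v^{(t)}$ converges geometrically to the node average of $\phi(y^\infty)$.

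We have $\|P\eta\|^2\le Cn$ and $U\le C\kappa$. So the limits of $\sqrt{\pi/2}\,\mu_2/\mu_1$ and $\mu_3/\mu_1$ are within $C\kappa$ of $(1-p)\widetilde\alpha+p\widetilde\beta$ and $\sigma^2$. At these two values Step~5 is smooth and returns $(\widetilde\alpha,\widetilde\beta)$. For small $\kappa$, all pairs $(\alpha_v^2,\beta_v^2)$ therefore converge geometrically to one $\widehat\theta\in K$, with $\|\widehat\theta-\tth\|\le C\kappa$.

With $r=b-Ax$, define
\[
\widehat F(x)=\sum_e\log\frac{f_{\widehat\theta}(0)}{f_{\widehat\theta}(r_e)}\ge\frac{\|r\|^2}{2\widehat\theta_1},
\]
and let $\tau=\gamma\widehat\theta_0$. Step~7 of Algorithm~\ref{a:2} is $x^{(t+1)}=x^{(t)}-\tau\nabla\widehat F(x^{(t)})+\rho_t$. Since $w_\theta(r)$ is Lipschitz in $\theta\in K$ uniformly in $r$, we have $\|\rho_t\|^2\le a_t\widehat F(x^{(t)})$ for a summable sequence $a_t$, which may depend on the data. By~\eqref{e:major},
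\[
\widehat F(x^{(t+1)})\le\Big(1+\frac{a_t}{2\tau}\Big)\widehat F(x^{(t)})-\frac\tau2\|\nabla\widehat F(x^{(t)})\|^2 .
\]
So $\widehat F(x^{(t)})$ and $Ax^{(t)}$ are bounded, and $\nabla\widehat F(x^{(t)})\to0$.

Every accumulation point $h$ of $h^{(t)}$ thus satisfies $P\psi_{\widehat\theta}(\eta-h)=0$. By~\eqref{e:pert},
\[
\|\nabla F(h)\|=\|P(\psi-\psi_{\widehat\theta})(\eta-h)\|\le C\kappa(\sqrt n+\|u\|).
\]
Now~\eqref{e:lyap} gives $\|u\|^2\le C(Z_1+n\kappa^2+\kappa^2\|u\|^2)$. For small $\kappa$ this yields $\|u\|^2\le CZ_2$, and $\Ex Z_2\le CD$.
\end{IEEEproof}

\end{document}
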